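# The continuous limit laws of local maxima with a real random covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric methods for conditional extremes pool the responses whose covariates fall in a shrinking window. We determine all continuous distributions that can be the limit of the normalized maximum of these responses, on a set of covariate values of positive probability. The covariate is real and has a density, the bandwidth $h_n$ is regularly varying with negative index, and $nh_n$ increases to infinity. Nothing is assumed about the conditional distribution of the response. When $nh_n$ grows like a power of $n$, there is one family of limits besides the Fréchet, Gumbel and Weibull laws. When $nh_n$ is slowly varying there are five, built from fractional integrals of Pearson functions. Every law in the list is attained for a suitable bandwidth.

**AMS Subject Classifications:** 60G70, 60F05, 62G32, 60G42.

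**Keywords:** Extremal types theorem, random covariate, local maximum, tangent measure, Pearson diffusion.

## 1 Introduction

Statistical statements about rare floods, heat waves or insurance losses rest on a classification. By the Fisher-Tippett-Gnedenko theorem [8, 11], the only nondegenerate limits of normalized maxima of independent copies of a random variable are, up to location and scale,
$$G_\gamma(y)=\exp\big(-(1+\gamma y)_+^{-1/\gamma}\big),\qquad \gamma\in\mathbb R,$$
where $G_0(y)=\exp(-e^{-y})$. We call these laws *classical*. The theorem owes its reach to the fact that it asks nothing of the parent distribution, except that a limit exists.

When a covariate $X$ is recorded with the response $Y$, nonparametric methods use the responses whose covariates are close to a point $x$. Examples are the estimators of Gardes and Girard [10] and Daouia *et al.* [2], and the moment estimator of Stupfler [16]. They require two kinds of assumptions. The conditional distribution at $x$ must belong to a max-domain of attraction, and an oscillation condition must ensure that the pooled sample behaves like a sample drawn at $x$. In [16] the latter is condition (1), and the discussion there shows that in the Weibull domain it ties the number of order statistics to the roughness of the conditional endpoint. This raises the question of Fisher and Tippett for the pooled sample. If both assumptions are dropped and a limit exists, what can it be?

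To our knowledge, work on heterogeneous samples does not answer this question. For independent, non-identically distributed variables the class of limits is infinite-dimensional; see Mejzler [13] and Weissman [17]. Statistical studies therefore impose a form on the tails. Einmahl *et al.* [5] and Bücher *et al.* [1] use proportional tails, while Einmahl and He [6] and Daouia *et al.* [3] assume that the average distribution is heavy-tailed. At one prescribed point $x$, our problem has no finite-dimensional answer either (Example 3).

We show that it has one at almost every point. For a real covariate with a density and a regularly varying bandwidth, we find the exact list of continuous limit laws. Only the distribution of a single maximum is assumed to converge, with arbitrary norming constants. In particular, we do not assume that the conditional distributions inside the window have a joint limit.

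The use of Lebesgue density to compare a local limit with its translates comes from Preiss [14] and Falconer [7]. We implement it with the Egorov and Lusin theorems, as do Shen *et al.* [15]. Those works start from a limiting measure or field, whereas here only one marginal of the limit is given. The differential operators we meet generate the Pearson diffusions (see Forman and Sørensen [9]), whose link with products of random affine maps is familiar from the study of perpetuities (Dufresne [4]).

Section 2 describes the framework and the limit laws. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains their proofs, and Section 6 the proofs of the lemmas.

## 2 Local maxima and their limit laws

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ of real random variables, and let $(h_n)$ be a positive nonrandom sequence. We assume:

**(A)** $X$ has a Lebesgue density $f$.

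**(B)** $(h_n)$ is regularly varying with index $-\theta$, where $0<\theta\le1$, and $(nh_n)$ is equivalent to a nondecreasing sequence tending to infinity.

The second part of (B) is automatic when $\theta<1$. Put $B(x,h)=[x-h,x+h]$ and
$$M_n(x)=\max\{Y_i:\ i\le n,\ X_i\in B(x,h_n)\},\qquad \max\emptyset=-\infty .$$
Let $\mathcal X$ be the set of points $x$ for which there are constants $a_n(x)>0$, $b_n(x)$ and a continuous distribution function $G_x$ such that
$$\mathbb P\big(M_n(x)\le a_n(x)y+b_n(x)\big)\to G_x(y)\quad\text{for all }y.$$
For an interval $J$, write $\mu_J(y)=\mathbb P(X\in J,\,Y>y)$. Since $M_n(x)$ has distribution function $(1-\mu_{B(x,h_n)})^n$, this convergence is equivalent to
$$n\,\mu_{B(x,h_n)}\big(a_n(x)y+b_n(x)\big)\to L_x(y):=-\log G_x(y).\tag{1}$$
We call a continuous nonincreasing function $L:\mathbb R\to[0,\infty]$ with $L(-\infty)=\infty$ and $L(+\infty)=0$ an *exponent*. We use the same names for $L$ and for the law $e^{-L}$.

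The new laws have, up to location and scale, the exponents
$$L(y)=C\int_y^\infty (z-y)^\alpha\,p(z)\,dz,\qquad C>0,\tag{2}$$
with $p$ and $\alpha$ as follows.

| Family | $p(z)$ | Parameters |
|---|---|---|
| U | $\mathbb 1_{[0,1]}(z)$ | $\alpha>0$ |
| N | $e^{-z^2/2}$ | $\alpha>0$ |
| P | $(1+z^2)^{-(\beta+1)/2}e^{b\arctan z}$ | $0<2\alpha\le\beta$, $b\in\mathbb R$ |
| V1 | $z^{-\beta-1}e^{-1/z}\mathbb 1_{\{z>0\}}$ | $0<2\alpha\le\beta$ |
| V2 | $(-z)^{-\beta-1}e^{1/z}\mathbb 1_{\{z<0\}}$ | $0<2\alpha\le\beta$, or $\alpha=\beta=0$ |
| V3 | $z^{-\beta-1}e^{1/z}\mathbb 1_{\{z>0\}}$ | $0\le2\alpha\le\beta$, $\beta>0$ |

Comparing the two tails of each of these laws shows that none is classical.

## 3 Main results

### 3.1 Classification

**Theorem 1.** *Assume (A) and (B). For $\mathbb P_X$-almost every $x\in\mathcal X$:*

*(i) if $\theta<1$, then $G_x$ is classical, or belongs to family U with $\alpha=1/\theta-1$;*

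*(ii) if $\theta=1$, then $G_x$ is classical, or belongs to one of the families N, P, V1, V2, V3.*

For $\alpha>0$, formula (2) describes a Weibull tail whose endpoint is spread according to $p$. Part (i) says that for polynomially filled windows a uniform spread, such as a sloping frontier produces, is the only possible departure from the classical laws. In part (ii) the spread is accumulated over many scales of the covariate. The constraint $\beta\ge2\alpha$ appears because a fixed level below the conditional endpoint must eventually cease to be extreme.

### 3.2 Attainability

No law can be removed from the list.

**Theorem 2.** *Let $X$ be uniform on $[0,1]$, let $G$ be classical or belong to one of the six families, and let $\eta>0$. Take $h_n=\frac12(C/n)^{1/(\alpha+1)}$ if $G$ is in family U, and $h_n=(\log n)/n$ otherwise. There is a conditional distribution of $Y$ given $X$ for which (1) holds with $G_x=G$ on a set of probability at least $1-\eta$.*

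### 3.3 Intermediate order statistics

The estimator of [16] is computed from the $k_n$ largest responses in the window. The classification extends to the tail empirical function of these responses.

**Corollary 1.** *Assume (A). Let $k_n\to\infty$, let $(n/k_n)$ and $(1/h_n)$ be regularly varying with positive indices, and let $(nh_n/k_n)$ be equivalent to a nondecreasing sequence tending to infinity. Consider the points $x$ for which there are an exponent $L_x$ and nonrandom $a_n(x)>0$, $b_n(x)$ such that*
$$\frac1{k_n}\sum_{i=1}^n\mathbb 1_{\{X_i\in B(x,h_n),\ Y_i>a_n(x)y+b_n(x)\}}\xrightarrow{\ \mathbb P\ }L_x(y)\quad\text{for all }y.$$
*At $\mathbb P_X$-almost every such point, $e^{-L_x}$ satisfies the conclusion of Theorem 1 with $\theta=\lim\log(1/h_n)/\log(n/k_n)$.*

Here $\theta=1$ does not require small windows. It means that the proportion $k_n/(nh_n)$ tends to zero slowly. For instance, (12) below shows that all five families of part (ii) occur with $h_n=n^{-1/2}$ and $k_n=\lfloor\sqrt n/\log n\rfloor$.

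We do not treat discontinuous limits, multivariate covariates, or bandwidths depending on $x$.

## 4 Examples

In this section $E$ is independent of $X$, with $\mathbb P(E\le t)=t^\alpha$ on $[0,1]$.

**Example 1.** Let $X$ be uniform on $[0,1]$ and $Y=X-E$. For $0<x<1$, fixed $y$ and large $n$,
$$n\mu_{B(x,h_n)}(x-h_n+2h_ny)=n(2h_n)^{\alpha+1}\int_0^1(z-y)_+^\alpha\,dz .$$
This gives family U when $n(2h_n)^{\alpha+1}=C$.

**Example 2.** Let $X$ be uniform on $[0,1]$, and code its binary digits as signs $\epsilon_i$. Let $Y=g(X)-E$ with $g=\sum_i i^{-2}\epsilon_i$. Put $j=\lfloor\log_2(1/h_n)\rfloor$ and $j^\pm=j\pm\lfloor j^{1/4}\rfloor$.

For almost every $x$, the window eventually lies in one dyadic interval of generation $j^-$ (see Step 5 in Section 5.4). Up to a negligible proportion, it is a union of intervals of generation $j^+$. On each of these, $g$ is the sum of a common constant $b_n$, a term $O(j^{-7/4})$, and a series of independent variables with variance equivalent to $a_n^2=1/(3j^3)$. This series is asymptotically normal, with convergence of moments. Hence, for $Z$ standard normal,
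$$n\mu_{B(x,h_n)}(a_ny+b_n)\sim2nh_na_n^\alpha\,\mathbb E(Z-y)_+^\alpha .$$
With $h_n=(\log n)^{3\alpha/2}/n$ the limit is in family N. It has unbounded support, although every conditional distribution is in the Weibull domain with index $-1/\alpha$.

**Example 3.** Let $X$ be uniform on $[-1,1]$ and $Y=|X|W-E$, where $W$ is bounded and independent of $(X,E)$. With $a_n=h_n=n^{-1/(\alpha+1)}$ and $b_n=0$, the limit (1) at $x=0$ is $\mathbb E(|X|W-y)_+^\alpha$. As the law of $W$ is arbitrary, an exceptional set is needed in Theorem 1.

## 5 Proofs of the main results

### 5.1 Tangents

Let $\mathcal M$ be the set of nonincreasing functions from $\mathbb R$ to $[0,\infty]$, identified when they agree almost everywhere. It is compact and metrizable for almost everywhere convergence. An element is *degenerate* if it is constant or takes only the values $0$ and $\infty$. The degenerate elements form a closed set.

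Let $\mathcal A$ be the group of increasing affine maps, and put $F^\leftarrow(\sigma)=\inf\{y:F(y)\le\sigma\}$. Define $T_F\in\mathcal A$ by $T_F(0)=\int_2^3F^\leftarrow$ and $T_F(1)=\int_1^2F^\leftarrow$ when these numbers are finite and distinct, and set $T_F=\mathrm{id}$ otherwise.

For an exponent $L$, write $V=L^\leftarrow$, $z_-=\inf\{y:L(y)<\infty\}$ and $I=(z_-,\infty)$. Then $V$ is strictly decreasing and $L(z_-+)=\infty$. Derivatives of $L$ are distributions on $I$, and $\ell$ always denotes a polynomial of degree at most one.

A *half-line* is an interval $(y_0,\infty)$ with $y_0\ge-\infty$. A classical exponent is determined by its restriction to a half-line where it is not identically zero. The same is true of $L\circ\xi$, $\xi\in\mathcal A$, because $V$ is strictly decreasing.

**Lemma 1.** *Let $L$ be an exponent, $F_n\in\mathcal M$ and $\xi_n\in\mathcal A$.*

*(i) If $F_n\to L$ and $F_n\circ\xi_n\to N$, then either $N$ is degenerate, or $\xi_n\to\xi\in\mathcal A$ and $N=L\circ\xi$.*

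*(ii) If $F_n\circ\xi_n\to L$, then $\xi_n^{-1}T_{F_n}\to T_L$.*

*(iii) If $cL+\ell L'=0$ on $I$ with $(c,\ell)\ne0$, then $L$ is classical.*

The next lemma concerns the *lower* tail of $e^{-L}$. We say that $L$ is *regular with index $\gamma$* if, for some positive function $a$,
$$\frac{V(\tau\sigma)-V(\tau)}{a(\tau)}\to\frac{\sigma^{-\gamma}-1}{\gamma}\quad\text{as }\tau\to\infty,\text{ for all }\sigma>0 .$$

**Lemma 2.** *Let $\tau_j\uparrow\infty$ with $\tau_{j+1}/\tau_j\to1$, and let $\xi_j\in\mathcal A$. Suppose that $\tau_j^{-1}L\circ\xi_j\to\lambda$ almost everywhere on a half-line $J$, where $\lambda$ is finite, not identically zero, and vanishes at $+\infty$.*

*If $L$ is regular with index $\gamma$, then $\lambda$ is the restriction to $J$ of a classical exponent with index $\gamma$. If $L$ is not regular, then $\lambda$ is a step $c\mathbb 1_{(-\infty,g)}$. If moreover $\tau_j^{-1}L\circ\xi_j=\lambda$ on $J$ for all $j$, then $L$ is classical.*

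By Lemma 1(ii) we may normalize $F=n\mu_{B(x,h_n)}$ by $T_F$ in (1). Then $T_{L_x}=\mathrm{id}$, and $\mathcal X$ and $x\mapsto L_x$ are Borel. By the Egorov and Lusin theorems, almost all of $\mathcal X$ is covered by countably many compact sets $K\subset\mathcal X$ on which the convergence in $\mathcal M$ is uniform and $x\mapsto L_x$ is continuous.

**We fix such a set $K$ and a density point $x\in K$, and we suppose that $L=L_x$ is not classical.** Put $\kappa=1/\theta$ and $n(r)=\lfloor nr^{-\kappa}\rfloor$, so that $h_{n(r)}/h_n\to r$. Let $T_n\in\mathcal A$ be arbitrary. If $x_n\in K$ and $x_n\to x$, Lemma 1(i) shows that
$$\text{every limit point of }\ n\mu_{B(x_n,h_{n(r)})}\circ T_n\ \text{ is degenerate or of the form }\ r^\kappa L\circ\xi.\tag{3}$$
For $s<t$ define $N_n(s,t)=n\mu_{[x+2h_ns,\,x+2h_nt]}\circ T_n$.

**Lemma 3.** *Every subsequence has a further subsequence with the following property. There are a countable set $D$ and functions $N(s,t)\in\mathcal M$, for $s<t$ outside $D$, such that $N_n(s_n,t_n)\to N(s,t)$ whenever $s_n\to s$ and $t_n\to t$. The map $N$ is continuous, $N(s,t)=N(s,u)+N(u,t)$, and each $N(s,t)$ is degenerate or of the form*
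$$N(s,t)=(t-s)^\kappa L\circ\xi_{s,t},\qquad\xi_{s,t}\in\mathcal A.\tag{4}$$

We call $N$ a *tangent*. Endpoints are always taken outside $D$. A pair $(s,t)$ is *active* if (4) holds. The active pairs form an open set, on which $\xi_{s,t}$ is continuous. A pair is active as soon as, on some half-line, $N(s,t)$ is finite, is not identically zero, and vanishes at $+\infty$.

**Lemma 4.** *Every subsequence has a further subsequence which, for suitable $T_n$, produces a tangent such that $N(s,t)\le L$ for all $-\frac12<s<t<\frac12$, and at least one of these functions is not identically zero on $I$.*

**Lemma 5.** *For almost every active pair $(s,t)$ of a tangent there are $\ell_+$ and $\ell_-$ such that, with $r=t-s$ and $\lambda_\pm=\kappa L+\ell_\pm L'$,*
$$\frac{N(t-\varepsilon,t)}{\varepsilon}\to r^{\kappa-1}\lambda_+\circ\xi_{s,t},\qquad\frac{N(s,s+\varepsilon)}{\varepsilon}\to r^{\kappa-1}\lambda_-\circ\xi_{s,t}\tag{5}$$
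*almost everywhere on $\xi_{s,t}^{-1}I$, as $\varepsilon\downarrow0$. On $I$, the $\lambda_\pm$ are finite nonincreasing functions, not identically zero, which vanish at $+\infty$. The pairs $(t-\varepsilon,t)$ and $(s,s+\varepsilon)$ are active for small $\varepsilon$.*

### 5.2 The case $\theta<1$

Here $\kappa>1$. By (4) and (5), the functions $\lambda_\pm$ are limits of the kind considered in Lemma 2, with $J=I$ and $\tau_j=(r/\varepsilon_j)^{\kappa-1}$ for a suitable sequence $\varepsilon_j\downarrow0$.

**Lemma 6.** *If $\kappa L+\ell L'$ is such a limit for two different $\ell$, then $L$ is classical or belongs to family U.*

**Proof of Theorem 1(i).** By Lemma 4 there is a tangent with active pairs. Suppose first that all the $\ell_\pm$ given by Lemma 5 are equal. Let $\lambda$ be the common value of the $\lambda_\pm$, extended to $\mathbb R$ as a classical exponent or a step.

By (5), for almost every active pair, the function $r^{\kappa-1}\lambda\circ\xi_{s,t}$ is determined by $t$ alone, and also by $s$ alone. By continuity it equals a fixed function $\lambda_*$ on a rectangle of active pairs. This is impossible for a step, whose height would vary with $r$.

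For a classical exponent, it makes $\xi_{s,t}$ a smooth function of $r$. Shrink the rectangle, and choose a half-line $J$ on which every $N(s,t)$ is finite and $\lambda_*$ is not identically zero. As a distribution on $J$, $N(s,t)$ is a smooth function of $r$ with derivative $\lambda_*$. Hence $N(t,t+\varepsilon)=\varepsilon\lambda_*$ on $J$. These pairs are active, so $L\circ\xi_{t,t+\varepsilon}=\varepsilon^{1-\kappa}\lambda_*$ on $J$. By Lemma 2, $L$ is classical, a contradiction.

Lemma 6 therefore applies, and $L$ is in family U. It remains to identify $\alpha$. By Lemma 5 there are $s<u<t$ such that $(s,t)$, $(s,u)$ and $(u,t)$ are all active. Let their lengths be $r$, $r_1$ and $r_2$. The transform (2) is injective on compactly supported $p$, as one sees by taking Laplace transforms. Additivity thus gives intervals $J,J_1,J_2$ with
$$r^\kappa|J|^{-\alpha-1}\mathbb 1_J=r_1^\kappa|J_1|^{-\alpha-1}\mathbb 1_{J_1}+r_2^\kappa|J_2|^{-\alpha-1}\mathbb 1_{J_2}.$$
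The case $J_1=J_2=J$ is excluded, because $r^\kappa>r_1^\kappa+r_2^\kappa$. So $J_1$ and $J_2$ partition $J$, and the three heights agree. Then $\sum_i(r_i/r)^{\kappa/(\alpha+1)}=1$, which forces $\alpha=\kappa-1$. ∎

### 5.3 The case $\theta=1$

**Lemma 7.** *For a nonclassical exponent $L$, there is a neighborhood of $\mathrm{id}$ in $\mathcal A$ in which the equation $L\circ\xi=L+\ell L'$ on $I$, for any $\ell$, forces $\xi=\mathrm{id}$.*

Let $I_j(x)$ be the dyadic interval of length $2^{-j}$ containing $x$, and put $A_j=2^j\mu_{I_j(x)}$. Let $n_j=\min\{n:h_n\le2^{1-j}\}$. By (B) there is a nondecreasing sequence $m_j\sim2n_jh_{n_j}$, with $m_j\to\infty$ and $m_{j+1}/m_j\to1$. In the rest of this subsection, $T_j$ stands for $T_{m_jA_j}$.

**Proposition 1.** *At the point $x$,*
$$m_jA_j\circ T_j\to L\qquad\text{and}\qquad T_{j+1}^{-1}T_j\to\mathrm{id}.\tag{6}$$

**Proof.** Take a tangent given by Lemma 4, and put $\bar N(s,t)=N(s,t)/(t-s)$. We first show that $\bar N$ is constant on every rectangle of active pairs.

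For almost every $t$, Lemma 5 applies to almost every active pair $(s,t)$. Fix such a $t$ and such an $s$. By (5) and Lemma 1(i), $\xi_{t',t}$ has a limit $\xi_t$ as $t'\uparrow t$. For almost every $t'$ near $t$, (5) applied to the pair $(t',t)$ shows that $\xi_t\xi_{t',t}^{-1}$ solves an equation as in Lemma 7. Hence $\xi_{t',t}=\xi_t$ for almost all $t'$ close to $t$, and for all of them by continuity.

Now let $\ell_+$ be attached to $(s,t)$. Additivity gives
$$L\circ(\xi_{s,t'}\xi_{s,t}^{-1})=L-\frac{t-t'}{t'-s}\,\ell_+L'\quad\text{on }I.$$
A second use of Lemma 7 yields $\ell_+L'=0$. So $\bar N(s,t)=L\circ\xi_t$ depends on $t$ alone. By symmetry it also depends on $s$ alone, and the claim follows by continuity.

Next, no pair $(u,u')$ in $(-\frac12,\frac12)$ has $N(u,u')=0$ on $I$. Otherwise, by Lemma 4, some $N(s,u)$ or $N(u',t)$ would be nonzero on $I$, say the former. The pairs in $(-\frac12,s)\times(u,u')$ would then be active, and on $I$ the function $N$ would not depend on their right endpoint. This contradicts the constancy of $\bar N$.

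All pairs in $(-\frac12,\frac12)$ are therefore active, and $N(s,t)=(t-s)L\circ\xi$ for a single $\xi$. By monotonicity, the convergence in Lemma 3 extends to endpoints in $D\cap(-\frac12,\frac12)$.

Apply this to an arbitrary subsequence of $(n_j)$. After rescaling, $I_j(x)$ and $I_{j+1}(x)$ lie asymptotically in $[-\frac14,\frac14]$. Along a further subsequence, $m_jA_j$ and $m_{j+1}A_{j+1}$ thus both converge to $L\circ\xi$ under a common norming. Lemma 1(ii) gives (6). ∎

**Proposition 2.** *For $\mathbb P_X$-almost every $x$ at which (6) holds with some exponent $L$,*
$$QL''+\ell L'=cL\quad\text{on }I,\tag{7}$$
*where $Q$ is a nonnegative polynomial of degree at most two, $c\ge0$ and $(Q,\ell,c)\ne0$. Moreover,*
$$\ell'\ge Q''/2,\qquad\text{or}\qquad z_->-\infty\ \text{ and }\ \ell(z_-)=0.\tag{8}$$

**Proof.** We work on a unit interval with integer endpoints, equipped with Lebesgue measure and the dyadic filtration. Each $A_j(y)$ is a nonnegative martingale with $A_{j+1}\le2A_j$, and $(T_j)$ is adapted. For $e(z)=uz+v$, write $\|e\|^2=u^2+v^2$.

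*Step 1: a mean value identity.* Fix a rational $\varepsilon\in(0,\frac14)$. Let $\nu_0=0$, and let $\nu_{i+1}$ be the first $j>\nu_i$ such that
$$\log(m_j/m_{\nu_i})+\|T_j^{-1}T_{\nu_i}-\mathrm{id}\|\ge\varepsilon .$$
These are bounded stopping times. Put $S_i=\log(m_{\nu_{i+1}}/m_{\nu_i})\ge0$ and $\xi_i=T_{\nu_{i+1}}^{-1}T_{\nu_i}$. Under (6), $S_i+\|\xi_i-\mathrm{id}\|\to\varepsilon$.

For a rational $z$ and an integer $H$, consider the martingale
$$m_{\nu_i}A_j(T_{\nu_i}z)=\frac{m_{\nu_i}}{m_j}\,(m_jA_j\circ T_j)(T_j^{-1}T_{\nu_i}z),\qquad j\ge\nu_i .$$
Stop it at $\nu_{i+1}$, or earlier if it exceeds $H$, and let $\Delta_i$ be its total increment. The $\Delta_i$ are martingale differences bounded by $2H$.

Select either all indices $i$, or those with $T_{\nu_i}^{-1}y>w$ for given rationals $y,w$. The selection is predictable. By the martingale law of large numbers, the average of the selected $\Delta_i$ tends to zero almost surely when infinitely many are selected. There are countably many choices of $\varepsilon,z,H,y,w$. We fix a point $x$ satisfying (6) outside all the corresponding null sets.

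Let $\pi$ be a limit point of the empirical distributions of the selected pairs $(S_i,\xi_i)$. It is carried by $\{S\ge0,\ S+\|\xi-\mathrm{id}\|=\varepsilon\}$. For rational $z\in I$ and $H>L(z)$, we obtain
$$\int\min\{H,e^{-S}L(\xi z)\}\,d\pi\le L(z).$$
Letting $H\to\infty$ shows that $\xi z_-\ge z_-$ holds $\pi$-almost surely when $z_-$ is finite.

If $z-2\varepsilon(1+|z|)>z_-$ and $H$ is large, early stopping occurs only finitely often. For such $z$, rational and then real by continuity, it follows that
$$L(z)=\int e^{-S}L(\xi z)\,d\pi(S,\xi).\tag{9}$$

*Step 2: choice of $\pi$.* Let $\xi'$ denote the slope of $\xi$. We show that $\pi$ can be chosen so that
$$\int\log\xi'\,d\pi\ge0,\qquad\text{or}\qquad z_->-\infty\ \text{ and }\ \xi z_-=z_-\ \ \pi\text{-a.s.}\tag{10}$$
For $\mathbb P_X$-almost every $x$ there is a rational $y$ with $A_j(y)\to f(x)\mathbb P(Y>y\mid X=x)>0$. Since $m_j\to\infty$, the points $z_i=T_{\nu_i}^{-1}y$ satisfy $\limsup z_i\le z_-$. They also satisfy $z_{i+1}=\xi_iz_i$.

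If $z_-=-\infty$, then $\log|z_{i+1}|-\log|z_i|=\log\xi_i'+o(1)$, and $\log|z_i|$ is eventually bounded below. Selecting all indices gives the first alternative.

If $z_-$ is finite, put $w_i=z_--z_i$ and $B_i=\xi_iz_--z_-$. Then $w_{i+1}=\xi_i'w_i-B_i$ and $\liminf w_i\ge0$. There are two cases.

- Suppose that $\liminf w_i>\delta>0$. Eventually $\log(w_{i+1}/w_i)\le\log(\xi_i'+B_i^-/\delta)$. Select all indices. Since $B^-=0$ holds $\pi$-almost surely, the first alternative follows.
- Suppose that $\liminf w_i=0$. Select the indices with $z_i>w$, where $w<z_-$. For these, $B_i\le2(z_--w)+o(1)$. A limit point of the resulting laws $\pi$ as $w\uparrow z_-$ satisfies (9) and the second alternative.

*Step 3: the limit $\varepsilon\to0$.* Write $\xi=\mathrm{id}+e$. For $\psi\in C_c^\infty(I)$, the quantity $e^{-S}\langle L\circ\xi,\psi\rangle$ is smooth in $(S,e)$ near zero. On the support of $\pi$ it equals
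$$\big\langle L-SL+eL'+\tfrac12e^2L'',\psi\big\rangle+O\big(\varepsilon S+\varepsilon\|e\|^2\big).$$
Put $\omega=\int(S+\|e\|^2)\,d\pi+\|\int e\,d\pi\|>0$. Along a sequence $\varepsilon\to0$, the same alternative holds in (10), and the limits
$$c=\lim\frac1\omega\int S\,d\pi,\qquad\ell=\lim\frac1\omega\int e\,d\pi,\qquad Q=\lim\frac1{2\omega}\int e^2\,d\pi$$
exist. By the definition of $\omega$ they are not all zero. Testing (9) against $\psi$ and dividing by $\omega$ gives (7). Since $\log(1+u)=u-u^2/2+O(|u|^3)$, (10) gives (8). ∎

Equation (7) is solved by the classical Euler transform.

**Lemma 8.** *Let $\alpha\ge0$ satisfy $\frac12Q''\alpha(\alpha-1)+\ell'\alpha=c$. Let $p$ be a smooth solution of $Qp'+(\alpha Q'+\ell)p=0$ on a half-line, with $p(z)=O(z^{-\alpha-1-\delta})$ at $+\infty$ for some $\delta>0$. Then the function (2) solves (7) on that half-line.*

**Lemma 9.** *A nonclassical exponent that satisfies the conclusions of Proposition 2 belongs to one of the families N, P, V1, V2, V3.*

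**Proof of Theorem 1(ii).** Combine Propositions 1 and 2 with Lemma 9. ∎

**Proof of Corollary 1.** Put $t_n=n/k_n$. The sum is binomial and $k_n\to\infty$, so by Chebyshev's inequality the hypothesis is equivalent to (1) with the factor $n$ replaced by $t_n$. Let $n_m=\min\{n:t_n\ge m\}$. Then $t_{n_m}\sim m$, the sequence $(h_{n_m})_m$ satisfies (B) with the stated $\theta$, and Theorem 1 applies to it. ∎

### 5.4 Attainability

We approximate the target by interior members of family P.

**Lemma 10.** *Let $L$ be given by (2), in one of the families N, P, V1, V2, V3. There are exponents*
$$L_\delta(y)=C\int_y^\infty(z-y)^\alpha(d^2+z^2)^{-(\beta+1)/2}e^{b\arctan(z/d)}\,dz,\qquad0<\delta\le1,$$
*whose parameters $C,d>0$, $b\in\mathbb R$ and $0<2\alpha<\beta$ are smooth in $\delta$, such that $L_\delta\to L$ as $\delta\to0$. Moreover, there is a continuous function $\Gamma=\Gamma(\delta)$ such that, for $R\ge2$ and $y\ge-R$,*
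$$\sum_{i=0}^3(1+|y|)^i|L_\delta^{(i)}(y)|\le\Gamma R^\Gamma,\qquad|\partial_\delta L_\delta(y)|\le\Gamma\,(1+L_\delta(y))\log R,$$
*and, for $y\le-1$, $\ 1+|yL_\delta'(y)|\le\Gamma L_\delta(y)$.*

**Proof of Theorem 2.** For a classical law, take $Y$ independent of $X$ with distribution $G$. For family U, use Example 1. Otherwise, let $L$ and $L_\delta$ be as in Lemma 10. By Lemma 8,
$$(d^2+z^2)L_\delta''+(kz-bd)L_\delta'=cL_\delta,\qquad k=1+\beta-2\alpha>1,\quad c=\alpha(\beta-\alpha)>0 .$$

Put $\Lambda_j=\log j$ and $R_j=\exp(\Lambda_j^{1/3})$. Choose $\delta_j\downarrow0$ with $\delta_j-\delta_{j+1}\le1/(j\Lambda_j)$, so slowly that the suprema over $[\delta_{j+1},1]$ of $\Gamma,d,|b|,k,c,1/c$ and $1/(k-1)$ are all $\Lambda_j^{o(1)}$. Write $L_j=L_{\delta_j}$. All indices below are at least $j_0$, which will be large.

*Step 1: an approximate martingale.* Code the $(j+1)$th digit of $X$ in base 4 as two independent signs $\epsilon_j,\epsilon_j'$. With the parameters taken at $\delta_j$, define
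$$\xi_j(z)=z+\sqrt{\frac2{cj}}\,(d\epsilon_j+z\epsilon_j')+\frac{kz-bd}{cj}.$$
Then $\xi_j\in\mathcal A$. For $z\ge-R_j$, Taylor's formula and Lemma 10 give
$$\mathbb EL_j(\xi_jz)=(1+1/j)L_j(z)+O(j^{-3/2+o(1)}).$$
On $[-2R_j,\infty)$, Lemma 10 also gives $|L_{j+1}-L_j|\le j^{-1}\Lambda_j^{-2/3+o(1)}(1+L_j)$. So $u_j=L_j/j$ satisfies
$$\big|\mathbb Eu_{j+1}(\xi_jz)-u_j(z)\big|\le j^{-1}\Lambda_j^{-3/5}\big(u_j(z)+1/j\big),\qquad z\ge-R_j.\tag{11}$$

*Step 2: the conditional distribution.* Put $\rho_j=u_j(-R_j)$. By Lemma 10, $j\rho_j\le\exp(\Lambda_j^{2/5})$ and $\log(\rho_{j+1}/\rho_j)=-(1+o(1))/j$. Thus $\rho_j$ is less than 1 and decreases to zero.

Let $\Xi_{j_0}=\mathrm{id}$ and $\Xi_{j+1}=\xi_j\Xi_j$, so that $\Xi_j$ depends only on the first $j$ digits of $X$. Define
$$\nu(y)=\min\{j\ge j_0:\ \Xi_j(y)<-R_j\},\qquad\mathbb P(Y>y\mid X)=\rho_{\nu(y)},$$
with $\rho_\infty=0$ and with $\rho_{j_0}$ replaced by 1. As a function of $y$, this is nonincreasing and right-continuous, with limits 1 and 0. It is therefore a survival function.

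*Step 3: averages over 4-adic intervals.* Fix an interval $J$ of generation $j$, and a level $y$ with $\nu=\nu(y)>j$ on $J$. Put $z=\Xi_j(y)$, and for $i\ge j$ let
$$g_i=\mathbb E\big[u_{i\wedge\nu}(\Xi_{i\wedge\nu}y)\mid X\in J\big].$$
Since $u_i(\Xi_iy)\le\rho_i$ before stopping, (11) yields
$$|g_{i+1}-g_i|\le i^{-1}\Lambda_i^{-3/5}\big(\min(g_i,\rho_i)+1/i\big).$$
For $i\le j\exp(\Lambda_j^{1/2})$ the coefficients $i^{-1}\Lambda_i^{-3/5}$ sum to $o(1)$. By Gronwall's inequality, these increments total $o(g_j+1/j)$. The remaining increments total $o(1/j)$, by the bound on $\rho_i$.

The relative overshoot at time $\nu$ is at most $\nu^{-1/2+o(1)}$, so $u_\nu(\Xi_\nu y)=(1+o(1))\rho_\nu$. Letting $i\to\infty$, we find that, uniformly in $J$ and $y$ as $j\to\infty$,
$$j\,\mathbb P(Y>y\mid X\in J)=L_j(z)+o\big(1+L_j(z)\big).$$

*Step 4: stopped levels stay low.* We have $\nu(y)>j$ if and only if $\Xi_j(y)\ge z_j^*$, where
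$$z^*_{j_0}=-R_{j_0},\qquad z^*_{j+1}=\max(\xi_jz_j^*,-R_{j+1}).$$
Put $w_j=\log|z_j^*|/\log R_j\le1$, and follow this sequence until it first falls below $\frac12$. Up to that time, $\log(\xi_jz_j^*/z_j^*)$ has conditional mean $(1+o(1))(k-1)/(cj)$.

Hence, before the maximum is taken, the increment of $w_j$ has conditional mean at least $j^{-1}\Lambda_j^{-1/3-o(1)}$ and modulus at most $j^{-1/2}\Lambda_j^{-1/3+o(1)}$. Taking the maximum does not affect $\varphi(w)=(1-w)_+^4$. With $t=1-w_j$, the conditional mean of $\varphi(w_{j+1})-\varphi(w_j)$ is thus at most
$$j^{-1}\big(-4t^3\Lambda_j^{-1/3-o(1)}+6t^2\Lambda_j^{-2/3+o(1)}\big)+j^{-3/2+o(1)}\le j^{-1}\Lambda_j^{-4/3+o(1)}.$$
This bound is summable, and $\varphi(w_{j_0})=0$. By optional stopping, for large $j_0$ the probability that $w_j$ ever falls below $\frac12$ is at most $\eta$. Outside this event, $z_j^*\to-\infty$.

*Step 5: centered windows.* Fix a point $x$ at which $z_j^*\to-\infty$. By the Borel-Cantelli lemma we may assume that, for large $i$, the distance from $x$ to the endpoints of generation $i$ is at least $4^{-i}i^{-2}$.

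Put $j=\lfloor\log_4(1/h)\rfloor$ and $j^\pm=j\pm\lfloor j^{1/4}\rfloor$. For small $h$, the window $B(x,h)$ lies in one interval of generation $j^-$. On that interval, $\Xi_i\Xi_{j^-}^{-1}\to\mathrm{id}$ uniformly for $j^-\le i\le j^+$.

For fixed $z$, the level $y=\Xi_{j^-}^{-1}z$ therefore has $\nu(y)>j^+$ there, and $\Xi_{j^+}y\to z$. The window is sandwiched between two unions of intervals of generation $j^+$, each of length $(2+o(1))h$. Step 3 gives
$$\frac{\log_4(1/h)}{2h}\,\mu_{B(x,h)}\big(\Xi_{j^-}^{-1}z\big)\to L(z)\qquad\text{as }h\to0.\tag{12}$$
With $h_n=(\log n)/n$, (1) holds with limit $(2\log4)L$. The constant $C$ in (2) is arbitrary, so the proof is complete. ∎

## 6 Proofs of the auxiliary results

**Proof of Lemma 1.** (i) By monotonicity and the continuity of $L$, we have $F_n(y_n)\to L(y)$ whenever $y_n\to y\in[-\infty,\infty]$. Suppose that a subsequence of $(\xi_n)$ leaves every compact subset of $\mathcal A$. Along a further subsequence, either $\xi_n$ tends to a constant map, or $|\xi_ny|\to\infty$ for all $y$ but at most one. In both cases $N$ is degenerate. Otherwise $(\xi_n)$ is relatively compact, and each limit point $\xi$ satisfies $N=L\circ\xi$, which determines it.

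(ii) The map $F\mapsto T_F$ is continuous at exponents, and $T_{F\circ\xi}=\xi^{-1}T_F$ whenever the defining integrals are finite and distinct.

(iii) If $c=0$, then $L'$ is carried by at most one point, which is impossible for an exponent. If $c\ne0$, then $\ell\ne0$. So $L$ is an exponential, or equals $C_\pm|z-z_0|^a$ on either side of the root $z_0$ of $\ell$. The conditions $L(z_-+)=\infty$ and $L(+\infty)=0$ leave only the classical exponents. ∎

**Proof of Lemma 2.** Let $\sigma_0=\sup_J\lambda$, and let $v$ be the inverse of $\lambda$ on $(0,\sigma_0)$. Put $\xi_\tau=\xi_j$ for $\tau_j\le\tau<\tau_{j+1}$. Then $\xi_\tau^{-1}V(\tau\sigma)\to v(\sigma)$ at the continuity points of $v$.

Suppose that $v$ is not constant. Choose $\rho>1$ such that $v$ is not constant on $(0,\sigma_0/\rho)$. On this interval the functions $\sigma\mapsto V(\rho\tau\sigma)$ converge under both normings $\xi_{\rho\tau}$ and $\xi_\tau$, so $\xi_\tau^{-1}\xi_{\rho\tau}$ converges. The convergence of $\xi_\tau^{-1}V(\tau\sigma)$ therefore extends to $(0,\rho\sigma_0)$, and by iteration to $(0,\infty)$.

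We now use the quantile form of the Fisher-Tippett-Gnedenko theorem ([12], Theorems 1.1.2 and 1.1.3, applied to $-V$). It states that a finite nonconstant limit of this kind is an increasing affine function of $(\sigma^{-\gamma}-1)/\gamma$ for some $\gamma$. Thus $L$ is regular with index $\gamma$, and by inversion $\tau_j^{-1}L\circ\xi_j$ tends on $\mathbb R$ to a classical exponent with index $\gamma$.

If $v$ is a constant $g$, then $\lambda$ is a step at $g$. In this case $L$ is not regular. Otherwise $a(\tau)$ would be negligible with respect to the slope of $\xi_\tau$, so that $\xi_\tau^{-1}V(\tau\sigma)\to g$ for all $\sigma>0$. Then $\lambda$ would be infinite to the left of $g$.

Under the last hypothesis $\lambda$ is continuous, so it is not a step. Then $L$ agrees with a classical exponent on each half-line $\xi_jJ$. This exponent does not depend on $j$, and the half-lines exhaust $I$ because $\tau_j\to\infty$. ∎

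**Proof of Lemma 3.** Pass to a subsequence along which $N_n(s,t)(y)$ converges in $[0,\infty]$ for all rational $s,t,y$. For rational $y$, let $O_y$ be the open set of points lying in some rational interval $(s,t)$ for which the limit is finite. On each component of $O_y$, the limits are the increments of a nondecreasing function. Let $D$ consist of the endpoints of all these components and the jump points of all these functions.

Let $s<t$ be outside $D$. If $[s,t]\subset O_y$, then $N_n(s_n,t_n)(y)$ converges by monotonicity. Otherwise $(s,t)$ contains a point outside $O_y$, and the limit is infinite. This proves convergence, continuity and additivity.

Since $x$ is a density point, there are $x_n\in K$ with $(x_n-x)/(2h_n)\to(s+t)/2$. The last assertion follows from (3) with $r=t-s$. ∎

**Proof of Lemma 4.** Since $x$ is a density point, a diagonal argument gives $x_n=x+o(h_n)$ in $K$ such that, for each $j\ge3$, both points $x_n^{j,\pm}=x_n\pm(h_n-h_{n(1/j)})$ eventually lie in $K$. The window $W_n^{j,\pm}=B(x_n^{j,\pm},h_{n(1/j)})$ shares an endpoint with $B(x_n,h_n)$.

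Choose $T_n$ such that $n\mu_{B(x_n,h_n)}\circ T_n\to L$. Along a subsequence there is a tangent $N$, and $n\mu_{W_n^{j,\pm}}\circ T_n\to N_j^\pm$ for every $j$. Clearly $N(s,t)\le L$ for pairs in $(-\frac12,\frac12)$.

Suppose that all these functions vanish on $I$. Then, on $I$, we have $N_j^\pm=N_3^\pm$ and $N_3^++N_3^-=L$. One of the two terms, say $N_3^+$, is not identically zero on $I$. By (3), there are $\xi_j\in\mathcal A$ with $j^{-\kappa}L\circ\xi_j=N_3^+$ on $I$. By Lemma 2, $L$ is classical, a contradiction. ∎

**Proof of Lemma 5.** For $i=1,2$, put $v_i(r)=\int_i^{i+1}V(\sigma r^{-\kappa})\,d\sigma$. These functions are monotone in $r$, and $v_1>v_2$. The numbers
$$\xi_{s,t}^{-1}(v_i(r))=\int_i^{i+1}N(s,t)^\leftarrow(\sigma)\,d\sigma$$
are monotone in $s$ and in $t$. So $\xi_{s,t}$ has both partial derivatives at almost every active pair.

Differentiating (4) and using additivity gives (5) in the sense of distributions. The left-hand sides of (5) are nonnegative and nonincreasing. Hence the limits are finite nonincreasing functions, and the convergence holds almost everywhere.

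The limits are nonzero by Lemma 1(iii). If $\lambda_\pm(+\infty)>0$, then $|L'|\ge\mathrm{const}/z$ near $+\infty$, which is not integrable. Finally, for small $\varepsilon$, the functions $N(t-\varepsilon,t)$ and $N(s,s+\varepsilon)$ are nonzero on $\xi_{s,t}^{-1}I$ and bounded by $N(s,t)$. These pairs are therefore active. ∎

**Proof of Lemma 6.** Write $\lambda_i=\kappa L+\ell_iL'$ and $\Delta=\ell_1-\ell_2\ne0$. On $I$,
$$\kappa\Delta L=\ell_1\lambda_2-\ell_2\lambda_1,\qquad\Delta L'=\lambda_1-\lambda_2.\tag{13}$$
If $L$ were not regular, the $\lambda_i$ would be steps. Then $L$ would be a ratio of affine functions near $z_-$, and hence regular. So $L$ is regular, with index $\gamma$ say, and the $\lambda_i$ are classical with index $\gamma$.

*Case $\gamma>0$.* By Corollary 1.2.10 in [12], $z_-$ is finite, say $z_-=0$, and $L$ is regularly varying at $0+$ with index $-a=-1/\gamma$. Also $\lambda_i=c_i(z-g_i)^{-a}$ with $g_i\le0$.

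If $\ell_i(0)\ne0$, then $L'=O(z^{-a-\varepsilon})$ for every $\varepsilon>0$, which contradicts the index of $L$. So both $\ell_i$ are multiples of $z$. By (13), $L$ and $zL'$ are linear combinations of $\lambda_1$ and $\lambda_2$. A term $(z-g)^{-a}$ in $L$ with $g\ne0$ would create a term $(z-g)^{-a-1}$ in $zL'$. Hence $L=Cz^{-a}$.

*Case $\gamma=0$.* Here $\lambda_i=c_ie^{-a_iz}$. By (13), $L$ extends to a meromorphic function whose derivative has at most a simple pole. So it has no pole, and $I=\mathbb R$.

If $a_1=a_2$, then $e^{a_1z}L$ is a nonnegative affine function, and therefore a constant. If $a_1\ne a_2$, comparing the coefficients of $\lambda_1$ shows that $R=-\ell_2/(\kappa\Delta)$ satisfies $R'-a_1R=1/\Delta$. A comparison of poles forces $\Delta$ to be constant. But then $L'=(\lambda_1-\lambda_2)/\Delta$ changes sign, which is impossible.

*Case $\gamma<0$.* By the same corollary, $I=\mathbb R$ and $L$ is regularly varying at $-\infty$ with index $\alpha=-1/\gamma$. Write $\lambda_i=c_i(g_i-z)_+^\alpha$ with $g_1\ge g_2$, and put $w=g_1-z$. By (13), $L=0$ on $[g_1,\infty)$.

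Let $J=(g_2,g_1)$ if $g_2<g_1$, and $J=(-\infty,g_1)$ otherwise. On $J$, (13) gives $L=Rw^\alpha$ and $L'=cw^\alpha/\Delta$, with $R$ rational. We have $c\ne0$, since otherwise $L$, and hence $\lambda_1$, would vanish on $J$. The relation $R'-\alpha R/w=c/\Delta$ shows that $\Delta$ has no root other than $g_1$. Two possibilities remain.

- If $\Delta$ is a multiple of $w$, then $L=Cw^\alpha$ on $J$. The equation $\kappa L+\ell_1L'=\lambda_1$ shows that $\ell_1$ is a multiple of $w$, and it extends the identity $L=Cw^\alpha$ to $(-\infty,g_1)$. So $L$ is classical.
- If $\Delta$ is constant, then $L=C_1(g_1-z)_+^{\alpha+1}-C_2(g_2-z)_+^{\alpha+1}$. The index at $-\infty$ forces $C_1=C_2$ and $g_1>g_2$. This is family U. ∎

**Proof of Lemma 7.** Suppose that there are solutions $\xi_i=\mathrm{id}+\varepsilon_ie_i$, with $\varepsilon_i\downarrow0$ and affine functions $e_i\to e\ne0$. In the sense of distributions,
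$$L\circ\xi_i=L+\varepsilon_ie_iL'+\tfrac12\varepsilon_i^2e^2L''+o(\varepsilon_i^2).$$
Hence $e^2L''$ lies in the span of $L'$ and $zL'$. After a translation, on each component of $I\setminus\{e=0\}$ the function $-L'$ is a nonnegative multiple of
$$p(z)=e^{-bz-kz^2/2}\qquad\text{or}\qquad p(z)=|z|^{-k}e^{b/z}.$$

Differentiate the equation for $\xi_i$, with $i$ large, on a small interval where $L'\ne0$. This shows that $(p\circ\xi_i)/p$ is rational. Since $\xi_i\ne\mathrm{id}$, this requires $k=0$ in the first case. It requires $b=0$ in the second, because the logarithmic derivative of a rational function has only simple poles.

So $-L'$ is an exponential, or a multiple of $|z|^{-k}$ on each side of 0. Continuity and the limits of $L$ at both ends then make $L$ classical, a contradiction. ∎

**Proof of Lemma 8.** The kernel $K(y,z)=(z-y)_+^\alpha$, read as $\mathbb 1_{\{z>y\}}$ when $\alpha=0$, satisfies
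$$K_y=-K_z,\qquad(z-y)K_z=\alpha K,\qquad(z-y)K_{zz}=(\alpha-1)K_z$$
in the sense of distributions. Expanding $Q(y)$ and $\ell(y)$ about $z$ gives
$$Q(y)K_{yy}+\ell(y)K_y-cK=Q(z)K_{zz}-\big[(\alpha-1)Q'(z)+\ell(z)\big]K_z .$$
Integrate against a test function of $y$ and against $p(z)$. One integration by parts turns the right-hand side into $-\int K_z\,[Qp'+(\alpha Q'+\ell)p]=0$. The boundary term is $O(z^{-\delta})$ and vanishes. ∎

**Proof of Lemma 9.** By Lemma 1(iii), $Q\ne0$. After an affine change of variable and multiplication by a positive constant, $Q$ is $1$, $1+z^2$ or $z^2$. Write $\ell=b+kz$. A finite $z_-$ must be a root of $Q$, since $L$ is unbounded there.

On an interval where $Q>0$, put $w=\exp(-\int\ell/Q)$. The equation reads $(u'/w)'=cu/(Qw)$. A solution with $u(z_0)=0<u'(z_0)$ therefore satisfies $u'\ge\mathrm{const}\cdot w$ to the right of $z_0$. This proves:

($*$) The solutions tending to zero at the right end of the interval form a space of dimension at most one. So do the solutions bounded at that end, if $w$ is not integrable there.

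If $Q=1$ and $k=0$, or if $Q=z^2$ and $b=0$, the equation has constant coefficients or is of Euler type. Its characteristic roots have product $-c\le0$, and the conditions at the ends make $L$ classical. So these cases do not occur, and neither does the second alternative in (8).

If $Q=1$, we thus have $k>0$. Lemma 8 with $\alpha=c/k$, together with ($*$), gives family N. Here $\alpha>0$, because $L$ is unbounded.

Otherwise $k\ge1$. Let $\alpha\ge0$ be the largest root of $\alpha^2+(k-1)\alpha=c$, and put $\beta=2\alpha+k-1\ge2\alpha$. If $\beta=0$, then $c=0$ and $L'$ is a multiple of $w$, which is not integrable at $+\infty$. In that case $L$ vanishes on the rightmost interval where $Q>0$.

For $Q=1+z^2$ this forces $\beta>0$. Lemma 8 and ($*$) then give family P, again with $\alpha>0$.

Finally let $Q=z^2$, and rescale so that $b=\pm1$. Let $L_\pm$ be the function (2) with $C=1$ and $p=|z|^{-\beta-1}e^{b/z}\mathbb 1_{\{\pm z>0\}}$. On $(0,\infty)$, either $L=0$, or $\beta>0$ and $L$ is a positive multiple of $L_+$.

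- If $b=1$ and $L\ne0$ on $(0,\infty)$, then $L(0+)=\infty$. This is family V3.
- If $b=1$ and $L=0$ on $(0,\infty)$, then ($*$) on $(-\infty,0)$ shows that $L$ is a multiple of $L_-$. It is unbounded only if $\alpha>0$ or $\alpha=\beta=0$. This is family V2.
- If $b=-1$, then $L(0)<\infty$, so $I=\mathbb R$, and $w$ is not integrable at $0-$. If $c=0$, ($*$) makes $L$ constant on $(-\infty,0)$, which is impossible. So $\alpha>0$, and by ($*$) $L$ is a multiple of $L_+$ on $(-\infty,0)$. Continuity at 0 gives family V1. ∎

**Proof of Lemma 10.** For family P, replace $\beta$ by $\beta+\delta$. For family N, take $p_\delta(z)=(1+z^2/\beta_\delta)^{-(\beta_\delta+1)/2}$ with $\beta_\delta=2\alpha+1/\delta$. Dominated convergence applies in both cases.

For the other families, take $\alpha_\delta=\alpha+\delta$ and $\beta_\delta=\beta+3\delta$. Put $r=(\delta^2+z^2)^{1/2}$, $\phi=\pi/2-\arctan(z/\delta)$ and $p_\delta^\pm(z)=r^{-\beta_\delta-1}e^{\pm\phi/\delta}$. For $z>0$ we have $\phi/\delta\uparrow1/z$, and for $z\le0$ we have $\phi\ge\pi/2$. Always $\phi/\delta\ge1/r$.

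- For V3, use $p_\delta^+$. Convergence follows by domination for $y>0$, and then by monotonicity for $y\le0$.
- For V1, use $p_\delta^-$. For small $\delta$, $(1+|z|)^{\alpha_\delta}p^-_\delta(z)$ is bounded by a fixed multiple of $(1+|z|)^{\alpha-\beta-1}$, so dominated convergence applies.
- For V2, use $p_\delta^-(-z)$. Bounded convergence applies on $(y,0)$. The integral over $z>0$ is at most $e^{-\pi/(2\delta)}$ times a power of $1/\delta$.

We turn to the bounds, in which all constants are locally bounded in $\delta$. Let $p$ be the Pearson function in $L_\delta$, so that $L_\delta(y)=\int_0^\infty w^\alpha p(y+w)\,dw$. The first bound follows from $|p^{(i)}(z)|\le\mathrm{const}\,(1+|z|)^{-i}p(z)$.

For the second, with $z=y+w$,
$$|\partial_\delta(w^\alpha p(z))|\le\mathrm{const}\,\big(|\log w|+\log(2+|z|)\big)\,w^\alpha p(z).$$
The region $\{z\le2R,\ w\ge1\}$ contributes at most $\mathrm{const}\cdot L_\delta(y)\log R$. The rest contributes at most $\mathrm{const}\cdot\log R$.

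For the last bound, note that $L_\delta(y)\ge\mathrm{const}\,|y|^\alpha$ when $y\le-1$, and split $|L_\delta'(y)|=\alpha\int_y^\infty(z-y)^{\alpha-1}p(z)\,dz$ at $z=y/2$. The two parts are $O(|y|^{\alpha-\beta-1})$ and $O(L_\delta(y)/|y|)$. ∎
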